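\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cnt}{\mathsf{count}}
\newcommand{\dup}{\mathsf{dup}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\eps}{\varepsilon}

\title{Learning Partitions When Queries Are Priced by Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition of $n$ elements into at most $k$ classes is to be learned from weak subset queries, each of which reports how many classes meet a set $S$. Earlier work counts these queries, sometimes under a cap on their size. We instead charge $|S|$ for a query, or more generally $|S|^\alpha$ with $0<\alpha<2$. The excluded endpoints are the two standard models: $\alpha=0$ counts subset queries, and $\alpha=2$ is equivalent to counting pairwise same-set queries.

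We show that the optimal cost is $\Theta(nk^{\alpha/2})$ and study how many rounds of adaptivity are needed to approach it. A single round comes within logarithmic factors for every $k$ if and only if $\alpha\le 1$. When $k=n^{\Omega(1)}$ we find the one-round cost up to a constant factor. At the linear price it is $\Theta(n\sqrt{k}\log n\log(2n/k))$, where the known general bound was $\Ot(n^{3/2})$. Removing the logarithms takes unboundedly many rounds: every randomized $r$-round algorithm pays $\Omega(nk^{\alpha/2}\log^{(r)}k)$, and $r+2$ rounds achieve this cost unless $n/k$ is polylogarithmic. In that range, $\log^*k\pm O(1)$ rounds are necessary and sufficient for optimal cost. Finally, for $\alpha>1$ and $k\ge\log^3n$, the two-round cost is $\Tt(nk^{\alpha/2}(n/k)^{1/(\beta^2-1)})$, where $\beta$ is the H\"older conjugate of $\alpha$.
\end{abstract}

\tableofcontents

\section{Introduction}

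In the partition learning problem, a universe $U$ of $n$ elements is divided into at most $k$ hidden classes, and we must recover them by asking an oracle about subsets of $U$. The problem models clustering and entity resolution with the help of outside workers. If the oracle compares two elements at a time, the query complexity is $\Theta(nk)$ \cite{RS07,MS17}. If it answers \emph{weak subset queries}, which return the number $\cnt(S)$ of classes meeting $S\subseteq U$, the complexity is $\Theta(n)$ \cite{CL24}, and $\Ot(n)$ queries suffice even when all are chosen in advance \cite{BLMS24}.

Large sets are a burden on the oracle, so Black, Mazumdar and Saha \cite{BMS25} studied queries of size at most $s$. For a wide range of $s$ they found that weak queries are almost as useful as \emph{strong} ones, which return the whole partition of $S$. They also observed that weak queries need less communication, because the answers are short. This comparison counts only what the oracle sends. Most of the traffic goes the other way: the oracle must be sent every element of $S$, and must examine it. A size cap captures this only roughly, since it charges a pair as much as a set of size $s$. We therefore ask: \emph{how many elements, counted with repetition, must the oracle be shown, and how does this depend on the number of rounds?}

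\paragraph{Pricing queries by size.} Fix $0<\alpha<2$ and let the query $S$ cost $|S|^\alpha$. Our question is the case $\alpha=1$. Smaller exponents give a bulk discount, and larger ones describe an oracle whose work grows faster than its input. At $\alpha=2$ we would be back to pair queries, because $\binom{|S|}{2}$ of them determine $\cnt(S)$.

Known algorithms give some upper bounds. At the linear price, the choice $s=\sqrt k$ gives cost $\Ot(n\sqrt k)$ in $O(\log\log n)$ rounds \cite{BMS25}. Chakrabarty, Dudeja and Saulpic \cite{CDS26} recently reduced the number of rounds to three. For one round, the best bound that follows from the theorems of \cite{BLMS24,BMS25} is $\Ot(n^{3/2})$, however small $k$ is. Known lower bounds say little once sizes can be mixed. They require $\Omega(n)$ queries and $\sum|S|^2=\Omega(nk)$, and both conditions are met by $n$ pairs together with the set $U$, at total size $3n$.

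We determine the optimal cost up to a constant factor. For $k\ge\log^3n$ we also determine it up to logarithmic factors for every number of rounds and every $\alpha$. Mixing sizes turns out to matter a great deal: at the linear price it removes the polynomial gap between one round and many.

\paragraph{Organization.} Section~\ref{sec:results} states the results. Section~\ref{sec:LB} proves the lower bounds for one round, for unrestricted adaptivity, and for $r$ rounds. Section~\ref{sec:NA} gives the non-adaptive algorithm and Section~\ref{sec:LR} the adaptive ones. Section~\ref{sec:two} treats two rounds.

\subsection{Results}\label{sec:results}

An $r$-round algorithm submits $r$ batches of queries, each depending only on its coins and on the answers to earlier batches. Let $V_r(n,k)$ be the least $V$ for which a randomized $r$-round algorithm, given $n$ and $k$, never spends more than $V$ and learns each partition into at most $k$ classes with probability at least $2/3$. We write $V_\infty$ when the rounds are unrestricted.

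Throughout, $2\le k\le n$, and we may assume that $n$ is large. Implied constants depend only on $\alpha$, and in particular not on $r$. A tilde hides powers of $\log n$. Logarithms are natural unless a base is shown. We put $\log^{(0)}k=k$ and $\log^{(i+1)}k=\max\{1,\log(\log^{(i)}k)\}$, and $\log^*k$ is the least $i$ with $\log^{(i)}k=1$.

\subsubsection{Full Adaptivity and One Round}

\begin{theorem}[Optimal cost]\label{thm:adaptive}
$V_\infty(n,k)=\Theta(nk^{\alpha/2})$. The upper bound is attained by a deterministic algorithm.
\end{theorem}

At the linear price one strong query on $U$ solves the problem for cost $n$. So when we count the elements shown to the oracle, weak queries are worse than strong ones by a factor of order $\sqrt k$.

\begin{theorem}[Non-adaptive cost]\label{thm:NA}
Let $\Phi=1$ if $\alpha<1$, let $\Phi=\log(2n/k)$ if $\alpha=1$, and let $\Phi=(n/k)^{\alpha-1}$ if $\alpha>1$. For $k\ge3$,
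\[
\Omega\big(nk^{\alpha/2}\,\Phi\log k\big)\ \le\ V_1(n,k)\ \le\ O\big(nk^{\alpha/2}\,\Phi\log n\big).
\]
If $\alpha>1$, the upper bound holds with $\log k$ in place of $\log n$.
\end{theorem}

The bounds match whenever $\alpha>1$ or $k=n^{\Omega(1)}$. For example, learning an arbitrary partition in one round takes total query size $\Theta(n^{3/2}\log n)$.

\subsubsection{Few Rounds}

No constant number of rounds attains the cost in Theorem~\ref{thm:adaptive}.

\begin{theorem}[$r$-round lower bound]\label{thm:LB}
For every $r\ge1$, $V_r(n,k)=\Omega(nk^{\alpha/2}\log^{(r)}k)$.
\end{theorem}

\begin{theorem}[$r$-round upper bound]\label{thm:UB}
Let $\gamma=\min\{1/2,1-\alpha/2\}$ and suppose $k\le n/(\log n)^{2/\gamma}$. For every $r\ge1$, $V_{r+2}(n,k)=O(nk^{\alpha/2}\log^{(r)}k)$.
\end{theorem}

For $\alpha\le1$ the hypothesis is $k\le n/\log^4n$. Under the hypothesis, $\log^*k+2$ rounds give cost $O(nk^{\alpha/2})$, and any algorithm of that cost needs $\log^*k-O(1)$ rounds.

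Theorems~\ref{thm:adaptive}, \ref{thm:NA} and~\ref{thm:UB} determine $V_r$ up to logarithmic factors for all $k\ge3$, except when $r=2$ and $\alpha>1$. In that case a new exponent appears.

\begin{theorem}[Two rounds]\label{thm:two}
Let $1<\alpha<2$ and $\beta=\alpha/(\alpha-1)$. For $k\ge\log^3n$,
\[
V_2(n,k)=\Tt\Big(nk^{\alpha/2}(n/k)^{\frac1{\beta^2-1}}\Big).
\]
\end{theorem}

Since $\alpha-1=1/(\beta-1)$, the exponent of $n/k$ is $1/(\beta^r-1)$ for both $r=1$ and $r=2$. At $\alpha=2$ this becomes the pair query exponent $1/(2^r-1)$ of \cite{BMS25,CDS26}. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Rounds & $\alpha<1$ & $\alpha=1$ & $\alpha>1$\\
\midrule
$1$ & $\Theta(\log n)$ & $\Theta(\log^2n)$ & $\Theta((n/k)^{1/(\beta-1)}\log n)$\\
$2$ & $\Tt(1)$ & $\Tt(1)$ & $\Tt((n/k)^{1/(\beta^2-1)})$\\
$r\ge3$ & \multicolumn{3}{c}{between $\Omega(\log^{(r)}k)$ and $O(\log^{(r-2)}k)$}\\
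$r\ge\log^*k+2$ & \multicolumn{3}{c}{$\Theta(1)$}\\
\bottomrule
\end{tabular}
\caption{The ratio $V_r(n,k)/(nk^{\alpha/2})$ when $k=n^\delta$ for a fixed $\delta\in(0,1)$.}\label{tab}
\end{table}

We have not closed the offset of two rounds between Theorems~\ref{thm:LB} and~\ref{thm:UB}, or the gap between $\log k$ and $\log n$ in Theorem~\ref{thm:NA}. We also do not know whether the restrictions on $k$ in the last two theorems are needed.

\subsection{Additional Related Work}

Banihashem, Hajiaghayi, JafariRaviz and Mittal \cite{BHJM26} charge matroid independence queries according to their size, and prove lower bounds for tasks such as approximating the rank of a general matroid. Our cost model is of the same kind. Our oracle is the rank function of a partition matroid, and our task is to reconstruct it.

Our algorithms build on several earlier ideas. Subtracting known classes from an answer, sampling a core of representatives, and separating pairs by random independent sets all appear in \cite{BMS25}. The use of random queries at many scales is from \cite{BLMS24}, whose strategy for $k=3$ already has near-linear total size if one adds up the sizes. Our main addition is to sample the core at a higher rate than the other elements. We also use the merging of independent sets from \cite{CL24}, the block recursion of \cite{BMS25}, and the plan of \cite{CDS26}, which learns a sample, classifies against it, and then learns what remains.

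Tradeoffs of the form $\log^{(r)}k$ are familiar from sparse set disjointness \cite{ST13}, and our schedule for shrinking candidate lists is modelled on the protocol there. Theorem~\ref{thm:LB} is proved by an encoding argument, in which disclosing the atypical part of the input is similar in spirit to presampling \cite{Unr07}. The two-round lower bound for pair queries \cite{CDS26} hides tiny classes among the elements of medium ones. We do this at logarithmically many scales and join the scales with a transportation inequality.

\section{Lower Bounds}\label{sec:LB}

From now on $\theta=\alpha/2\in(0,1)$. Let $\dup(S)=|S|-\cnt(S)$. This is at most the number of same-class pairs in $S$, and we call $S$ \emph{independent} if it is zero. We use two standard facts about entropy, proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:entropy}
Let $g(\mu)=\log(1+\mu)+\mu\log(1+1/\mu)$.
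\begin{enumerate}
\item A nonnegative integer random variable of mean at most $\mu$ has entropy at most $g(\mu)$. Moreover, $g(\mu)\le\mu^\xi/(\xi(1-\xi))$ for every $\xi\in(0,1)$.
\item If no value of $X$ has probability above $p$, and some function of $Y$ equals $X$ with probability $s$, then $H(Y)\ge s\log(1/p)-\log2$.
\end{enumerate}
\end{lemma}

We apply the second part to the partition formed by giving $m$ elements independent uniform labels from $[q]$. There we can take $p=q^{q-m}$, since at most $q!$ labelings give the same partition.

\paragraph{Warm-up: the lower bound in Theorem~\ref{thm:NA}.} We give one hard distribution for each scale and show that a query is good value at only a few scales.

Let $q=\min\{k-1,\lfloor n/2\rfloor\}\ge2$, and let $m$ range over those of $2q,4q,8q,\dots$ that are at most $n$. At scale $m$, choose a uniform $m$-set $A\subseteq U$, partition it by uniform labels from $[q]$, and make $U\setminus A$ one more class. Put $\sigma_m=n\sqrt q/m$. Given $A$, the answer to $S$ is determined by $\dup(S\cap A)$, whose mean is at most $|S|^2/\sigma_m^2$. Apply Lemma~\ref{lem:entropy}(1) to these variables and Lemma~\ref{lem:entropy}(2) conditionally on $A$. Averaging over the coins of a one-round algorithm, its query family $Q$ satisfies
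\[
\E\sum_{S\in Q}g\big(|S|^2/\sigma_m^2\big)\ \ge\ \tfrac23(m-q)\log q-\log2\ \ge\ \tfrac1{12}\,m\log q.
\]
Multiply by $\sigma_m^\alpha$ and sum over $m$. Taking $\xi=\theta/2$ and $\xi=(1+\theta)/2$ shows that
\[
\sigma^\alpha g(s^2/\sigma^2)=O\big(s^\alpha\min\{(\sigma/s)^\theta,(s/\sigma)^{1-\theta}\}\big).
\]
The $\sigma_m$ form a geometric sequence, so each query $S$ contributes $O(|S|^\alpha)$ to the sum. The cost is therefore
\[
\Omega\Big(\log q\sum_m m\sigma_m^\alpha\Big)=\Omega\Big(nq^\theta\log q\sum_m(n/m)^{\alpha-1}\Big)=\Omega(nk^\theta\,\Phi\log k).
\]

\subsection{Proof Overview}

Suppose all elements have random labels from $[k]$. The algorithm needs about $\log k$ bits per element. By Lemma~\ref{lem:entropy}, a first round of cost $Lnk^\theta$ gives it only $O(L)$ bits per element. Later rounds can do better, because the algorithm can aim at sets with unusually many duplicates.

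We call a query \emph{heavy} if it has more than about $K$ times the usual number of duplicates. The answers to the other queries can be written in $O(KLn)$ bits. For a heavy query we write down the duplicate pairs themselves. Such a pair is cheaper to name than the label it determines, by $\Omega(\log K)$ bits. This saving must be paid for by information from earlier rounds. Hence heavy queries account for few labels once $\log K$ is well above the number of bits per element known so far. So $K$ grows by one exponential per round, and $KL$ must reach $\log k$ by the end.

\subsection{Proof of Theorem~\ref{thm:LB}}

Let $q=\min\{k,\lfloor n/2\rfloor\}$ and $m=n-q\ge n/2$. Give $q$ fixed \emph{anchors} the labels $1,\dots,q$, and give the other $m$ elements independent uniform labels. The $q^m$ labelings define distinct partitions. By fixing the coins, we may take the algorithm to be deterministic and correct on at least $2/3$ of them. Write its cost bound as $Lnq^\theta$ and put $x_S=|S|^2/q$. Every execution satisfies
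\begin{equation}\label{eq:budget}
\sum_Sx_S^\theta\le Ln.
\end{equation}

\paragraph{Records.} We go through the queries in order, keeping a forest $F$ on $U$ whose edges are same-class pairs. Initially $F$ has no edges. At a query $S$, let $d$ be the number of components of $F$ that meet $S$, minus $\cnt(S)$. Given a threshold $K$, we write one entry.
\begin{itemize}
\item If $d\le Kx_S$, the entry is \emph{light} and consists of the number $d$.
\item Otherwise it is \emph{heavy}. It consists of the lexicographically first set of $d$ same-class pairs in $S$ that can be added to $F$ without creating a cycle. We add them to $F$.
\end{itemize}
Such pairs exist: take one element of $S$ from each component that meets $S$, and connect the chosen elements of each class by a tree. The sequence of entries is the \emph{record}. Each of its prefixes determines the current forest, the answers so far, and the next query.

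A fixed forest with $f$ edges consists of same-class pairs with probability at most $q^{-f}$. Indeed, the probability is zero if some tree has two anchors, and is exactly $q^{-f}$ otherwise.

For a parameter $z>0$, give a light entry weight $1$ and a heavy entry with $d$ pairs weight $(z/q)^d$. The weight of a record is the product of the weights of its entries. The next lemma is proved in Section~\ref{sec:deferred}.

\begin{lemma}[Weight of one query]\label{lem:weight}
Let $z\le K/4$. The possible heavy entries for $S$ have total weight at most $4zK^{\theta-1}x_S^\theta$. All possible entries for $S$ have total weight at most $\exp(c(Kx_S)^\theta)$, for a constant $c\ge1$.
\end{lemma}

We combine these bounds by the following fact, which follows by induction on depth. Suppose the edges leaving each node $v$ of a finite rooted tree have total weight at most $e^{b(v)}$, and $\sum b(v)\le b$ along each root-to-leaf path. Then the products of the weights along these paths sum to at most $e^b$. We use it on the prefix tree of the records that actually occur, where \eqref{eq:budget} holds on every path.

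\paragraph{Unrestricted adaptivity.} Take $K=8$ and $z=2$ throughout. The records have total weight at most $\exp(8cLn)$. The anchors stay in different components, so $F$ has at most $m$ edges, and every record has weight at least $(2/q)^m$. Correctly learned labelings have distinct records. Hence $\frac23\cdot2^m\le\exp(8cLn)$, and $L=\Omega(1)$. This proves the lower bound in Theorem~\ref{thm:adaptive}. After increasing $L$ by a constant factor, we may now assume $L\ge1$.

\paragraph{Bounded adaptivity.} Suppose the algorithm has $r$ rounds, and let $Y$ be the vector of first-round answers. Each first-round query has $\E\,\dup(S)\le x_S$, so $H(Y)=O(Ln)$ by Lemma~\ref{lem:entropy} and \eqref{eq:budget}. Apply Markov's inequality to minus the logarithm of the probability of the observed value of $Y$. After enlarging $c$, we get a set of at most $e^{cLn}$ values that contains $Y$ with probability at least $0.95$. A labeling is \emph{typical} if its $Y$ lies in this set.

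The record now begins with $Y$, which has weight $1$ and adds nothing to $F$. It continues with entries for rounds $t=2,\dots,r$, using threshold $K_t$ in round $t$. Here $K_1=1$, and $K_t$ and $z_t$ are defined by
\[
z_t=\tfrac14K_t^{1-\theta}=\exp\big((6c+2)\,2^tK_{t-1}L\big).
\]
The thresholds increase, and $K_t\ge\max\{4,t\}$ for $t\ge2$. Let $f_t$ be the number of edges added to $F$ in round $t$.

\begin{claim}\label{clm:few}
For $2\le t\le r$, the probability that the labeling is typical and $f_t>m/2^t$ is at most $e^{-(t-1)n}$.
\end{claim}

\begin{proof}
Cut the record off after round $t$, and replace every light entry of round $t$ by a blank of weight $1$. A prefix of this shortened record still determines the next query, because the queries of round $t$ depend only on earlier rounds.

Use $z=1$ before round $t$ and $z=z_t$ in round $t$. By Lemma~\ref{lem:weight}, the entries for a round-$t$ query $S$ now have total weight at most $1+x_S^\theta$. So the shortened records of typical labelings have total weight at most
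\[
e^{cLn}\cdot e^{cK_{t-1}Ln}\cdot e^{Ln}\le e^{3cK_{t-1}Ln}.
\]
A shortened record has weight $q^{-(f_2+\dots+f_t)}z_t^{f_t}$. It specifies a forest with $f_2+\dots+f_t$ edges, so it occurs with probability at most $q^{-(f_2+\dots+f_t)}$. Therefore
\[
\E\big[\mathbf 1_{\mathrm{typical}}\cdot z_t^{f_t}\big]\le e^{3cK_{t-1}Ln}.
\]
By Markov's inequality and $m\ge n/2$, the probability in the claim is at most
\[
\exp\big((3cn-(6c+2)m)K_{t-1}L\big)\le e^{-nK_{t-1}}\le e^{-(t-1)n}.\qedhere
\]
\end{proof}

These probabilities sum to less than $0.05$. So at least half of all labelings are typical, are learned correctly, and have $\sum_tf_t\le m/2$. Their full records are distinct. With $z=1$ in every round, each of these records has weight at least $q^{-m/2}$, and their total weight is at most $e^{2cK_rLn}$. Thus $q^{m/2}/2\le e^{2cK_rLn}$, which gives $\log k=O(K_rL)$.

Finally put $u_t=B2^tK_tL$ for a large constant $B$. Then $\log k\le u_r$. Also $\log K_{t+1}\le u_t/2$, so
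\[
\log u_{t+1}\le\log(2u_t)+u_t/2\le u_t.
\]
Hence $\log^{(r)}k\le u_1=2BL$. As $q=\Theta(k)$, Theorem~\ref{thm:LB} follows. \qed

\subsection{Deferred Proofs}\label{sec:deferred}

Both proofs use $\log(1+u)\le u^\xi/\xi$ for $u\ge0$ and $\xi\in(0,1)$, which holds because $(1+u)^\xi\le1+u^\xi$.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Among distributions on the nonnegative integers with mean $\mu$, the geometric has the largest entropy, namely $g(\mu)$, and $g$ is increasing. The two terms of $g$ are at most $\mu^\xi/\xi$ and $\mu\cdot\mu^{-(1-\xi)}/(1-\xi)$.

For the second part, a correct guess has probability $s$ under the joint law of $(X,Y)$ and at most $p$ under the product of the marginals. Data processing for relative entropy gives $H(Y)\ge I(X;Y)\ge s\log(1/p)-\log2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Write $x=x_S$. There are at most $(e|S|^2/(2d))^d$ sets of $d$ pairs in $S$, so the heavy entries weigh at most $\sum_{d>Kx}(2zx/d)^d$. In every term, $2zx/d\le2z\min\{x,1/K\}\le1/2$. The sum is thus at most
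\[
4z\min\{x,1/K\}\le4zK^{\theta-1}x^\theta\le(Kx)^\theta.
\]
There are at most $1+Kx$ light entries. The total weight is at most $(1+Kx)(1+(Kx)^\theta)\le\exp((1+1/\theta)(Kx)^\theta)$.
\end{proof}

\section{Non-adaptive Algorithm}\label{sec:NA}

Here and in later sections it is enough to bound the expected cost of a randomized algorithm that succeeds with probability $0.9$. Stopping it when it would exceed a large multiple of that bound leaves success probability at least $2/3$.

\subsection{Proof Overview}

We take nested samples $R_j$ of density $2^{-j}$ and decode from the sparsest to the densest. Level $j$ learns every class that meets $R_j$. The classes still unknown at that point missed $R_{j+1}$, so they typically have size $O(2^j)$. We only need to separate pairs that have an element in $R_j$. We therefore put elements of $R_j$ into a query $2^j$ times as often as other elements, which at most doubles its expected size.

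For $2^j\le n/k$, level $j$ then needs about $2^jk$ queries of size $n/(2^j\sqrt k)$, up to a logarithmic factor. Small classes call for a few large queries, and large classes for many small ones. At the linear price each of these levels costs about $n\sqrt k$.

\begin{algorithm}[ht]
\caption{$\mathsf{OneRound}(U,k)$, with a small constant $\eta\le1/8$ and a large constant $B$}\label{alg:NA}
Let $J=\lfloor\log_2n\rfloor$, $R_0=U$ and $R_{J+1}=\emptyset$. For $1\le j\le J$, form $R_j$ by keeping each element of $R_{j-1}$ independently with probability $1/2$\;
\For{$j=0,\dots,J$ in parallel}{
Let $\kappa_j=\min\{k,n/2^j\}$. Put $\pi_j(u)=\eta/\sqrt{\kappa_j}$ for $u\in R_j$, and $\pi_j(u)=\eta2^{-j}/\sqrt{\kappa_j}$ otherwise\;
\textbf{Query} $\lceil B2^j\kappa_j\log(2^jk)\rceil$ random sets, each containing each $u$ independently with probability $\pi_j(u)$\;
}
\For{$j=J,\dots,0$}{
Let $W_j$ be the set of elements not yet assigned a class. Call a level-$j$ query $S$ \emph{clean} if $\cnt(S)$, minus the number of known classes meeting $S$, equals $|S\cap W_j|$\;
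For each $x\in R_j\cap W_j$, form the class consisting of $x$ and every $y\in W_j$ that shares no clean level-$j$ query with $x$\;
}
\end{algorithm}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:NA}}

We show that Algorithm~\ref{alg:NA} succeeds with probability $0.99$ for every $k\ge2$. In the analysis, $W_j$ denotes the union of the classes that miss $R_{j+1}$. This agrees with the algorithm if the earlier levels were decoded correctly, and then $S$ is clean exactly when $S\cap W_j$ is independent. Let $\Psi_j$ be the sum of $\pi_j(u)\pi_j(v)$ over unordered same-class pairs $\{u,v\}\subseteq W_j$.

\begin{claim}\label{clm:collisions}
$\E\sum_j\Psi_j=O(\eta^2)$.
\end{claim}

\begin{proof}
Fix a class of size $b\ge2$ and put $\lambda_j=b2^{-j}$. For a pair $u,v$ in the class, $\pi_j(u)$ and $\pi_j(v)$ are independent and have mean at most $2\eta2^{-j}/\sqrt{\kappa_j}$. Independently of them, for $j<J$ the other elements of the class miss $R_{j+1}$ with probability $(1-2^{-j-1})^{b-2}\le4e^{-\lambda_j/2}$. The last bound is also valid for $j=J$, because $\lambda_J<2$. So the class contributes to $\E\Psi_j$ at most
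\[
\frac{8\eta^2\lambda_j^2e^{-\lambda_j/2}}{\kappa_j}\le8\eta^2\Big(\frac{\lambda_j^2}{k}+\frac{b\lambda_j}{n}\Big)e^{-\lambda_j/2}.
\]
Since the $\lambda_j$ are geometric, the sum over $j$ is $O(\eta^2(1/k+b/n))$. Now sum over the classes.
\end{proof}

\paragraph{Correctness.} For small enough $\eta$, with probability $0.995$ we have $\Psi_j\le1/128$ for all $j$. Fix samples with this property. For a class $C\subseteq W_j$ let $w(C)=\sum_{u\in C}\pi_j(u)$. Then $w(C)^2\le\eta\,w(C)+2\Psi_j$, so $w(C)\le1/4$. In particular $|C|\le2^j\sqrt k/\eta$, and hence $|W_j|\le(2^jk)^2/\eta$.

Two elements of one class in $W_j$ never share a clean query. Now let $x\in R_j\cap W_j$ and $y\in W_j$ lie in different classes $C$ and $C'$. A level-$j$ query $S$ contains both with probability at least $\eta^2/(2^j\kappa_j)$. Given this, the expected number of same-class pairs in $S\cap W_j$ is at most $\Psi_j+w(C)+w(C')\le3/4$, so $S$ is clean with probability at least $1/4$. The probability that some such $x,y$ share no clean query is therefore at most
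\[
\eta^{-2}(2^jk)^{4}\cdot(2^jk)^{-B\eta^2/4}\le2^{-j}/400
\]
for large $B$. These bounds sum to at most $0.005$. If no level fails, all classes are learned, since $R_0=U$.

\paragraph{Cost.} Let $\sigma_j=n2^{-j}/\sqrt{\kappa_j}\ge1$. Over all the randomness, the size of a level-$j$ query is binomial with mean at most $\sigma_j$. Thus $\E|S|^\alpha\le(\E|S|^2)^\theta\le2\sigma_j^\alpha$, and level $j$ has expected cost $O(2^j\kappa_j\sigma_j^\alpha\log(2^jk))$.

For $2^j>n/k$ this is $O(n(n/2^j)^\theta\log n)$, and these levels total $O(nk^\theta\log n)$. The other levels total
\[
O\Big(nk^\theta\sum_{2^j\le n/k}\Big(\frac{n}{2^jk}\Big)^{\alpha-1}\log(2^jk)\Big)=O(nk^\theta\,\Phi\log n).
\]
If $\alpha>1$, the displayed sum is $O(\Phi\log k)$, and also $\log n=O(\Phi\log k)$. This completes the proof of Theorem~\ref{thm:NA}. \qed

\medskip
We will run the algorithm on subsets of at most $N$ elements, reducing $k$ to the size of the subset if necessary. Its expected cost is then
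\begin{equation}\label{eq:sub}
O\big((Nk^\theta+N^\alpha k^{1-\theta})\log^2n\big).
\end{equation}

\section{Adaptive Algorithms}\label{sec:LR}

\subsection{Unrestricted Rounds: The Upper Bound in Theorem~\ref{thm:adaptive}}

Let $I,I'$ be disjoint independent sets of size at most $m$. Their same-class pairs form a matching, and for $X\subseteq I$ and $X'\subseteq I'$ the number of matched pairs between $X$ and $X'$ is $\dup(X\cup X')$. Let $b$ be the least power of two with $b\ge\sqrt m$. Cut both sets into $O(\sqrt m)$ pieces of size at most $b$, and query all $O(m)$ pairs of pieces. Whenever a pair of pieces contains a match, halve both pieces and query the resulting pairs, continuing down to single elements. At each depth at most $m$ pairs of pieces contain a match. So we find the matching at cost $O(m\sum_i(b2^{-i})^\alpha)=O(m^{1+\theta})$.

Deleting the matched elements of $I'$ merges $I$ and $I'$ into one independent set, and we know a classmate of each deleted element. Start from singletons and merge along a balanced binary tree. This learns the partition at cost
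\[
O\Big(\sum_i\frac{n}{2^i}\min\{2^i,k\}^{1+\theta}\Big)=O(nk^\theta).
\]
This completes the proof of Theorem~\ref{thm:adaptive}. \qed

\subsection{Classifying Against Known Representatives}

The next lemma is the source of the iterated logarithm in Theorem~\ref{thm:UB}. We keep a list of candidate elements for each chunk of representatives. Shorter lists allow smaller queries, and the saving pays for exponentially more repetitions in the next round.

\begin{lemma}[Shrinking candidate lists]\label{lem:lists}
Fix a constant $D>0$. Let $k$ be sufficiently large and $k^\theta\le\kappa\le k$. Suppose we know an independent set $R$ of at most $10\kappa$ elements, each lying in a class of size at most $n/\kappa$. Then in $r$ rounds, at expected cost $O_D(n\kappa^\theta\log^{(r)}k)$, we can find a subset of $U\times R$ that contains all same-class pairs and, in expectation, at most $nk^{-D}$ other pairs.
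\end{lemma}

\begin{proof}
We may assume $\log^{(r)}k\ge2$. Otherwise we use the largest number of rounds for which this holds, and the iterated logarithm is then at most $e^2$. For $1\le t\le r$ let $\ell_t=\log^{(r-t+1)}k$, so that $\ell_{t+1}=e^{\ell_t}$ and $\ell_r=\log k$. Let $m_1=1$ and $m_t=\ell_t^{2/\alpha}$ for $t\ge2$. Since $k$ is large, $m_t\le\kappa^{1/4}$. Let $\tau_t$ be the largest power of two not exceeding $\sqrt\kappa/m_t$, and let $p_t=\kappa/(2n\tau_t)\le1/2$.

Order $R$. In round $t$, cut it into consecutive \emph{chunks} of length $\tau_t$, the last possibly shorter. Each chunk lies within a chunk of the previous round, its parent. The \emph{members} of a chunk $T$ are the elements whose classes meet $T$. There are at most $\tau_tn/\kappa=1/(2p_t)$ of them. The chunk has a list $\Lambda_T$ containing all its members. In round $1$ this list is $U$, and later it is the list left by the parent.

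In round $t$, each chunk runs $\lceil B\ell_t/p_t\rceil$ independent trials in parallel, where $B=8\max\{1/\alpha,D+2\}$. A trial samples $X\subseteq\Lambda_T$ at rate $p_t$ and does the following.
\begin{itemize}
\item If $t<r$, it tests whether some class meets both $X$ and $T$. If none does, $X$ is removed from the list at the end of the round.
\item If $t=r$, it chooses a uniform subset $T'\subseteq T$ and tests whether some class meets both $X$ and $T'$. If none does, the pairs in $X\times T'$ are discarded.
\end{itemize}
To perform a test, cut $X$ into $\lceil|X|/\tau_t\rceil$ pieces $P$ of size at most $\tau_t$, and check whether $\cnt(P\cup T)<\cnt(P)+|T|$ for some piece; likewise for $T'$. This costs $O(\tau_t^\alpha(1+|X|/\tau_t))$. We output the pairs of $\Lambda_T\times T$ that were not discarded, over all chunks of the last round. No same-class pair is ever lost.

\emph{Cost.} For $t<r$, a trial removes a given listed non-member with probability at least $p_t/2$, because $X$ has no members with probability at least $1/2$. So the non-member survives the round with probability at most $e^{-B\ell_t/2}\le m_{t+1}^{-2}$. A parent has at most $n/\sqrt\kappa$ members. Hence in every round $t$,
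\[
\E|\Lambda_T|\le\frac{n}{m_t^2}+\frac{n}{\sqrt\kappa}\le\frac{2n}{m_t^2},
\qquad\text{and so}\qquad
\E|X|\le\frac{\kappa}{\tau_tm_t^2}\le4\tau_t.
\]
There are $O(\kappa/\tau_t)$ chunks and thus $O(n\ell_t)$ trials, each of expected cost $O(\tau_t^\alpha)$. Round $1$ costs $O(n\kappa^\theta\ell_1)$, and round $t\ge2$ costs $O(n\kappa^\theta/\ell_t)$. The sum of the $1/\ell_t$ is bounded by an absolute constant.

\emph{False pairs.} In the last round let $x\in\Lambda_T$ and $y\in T$ lie in different classes. A trial discards $(x,y)$ if $X$ contains $x$ and no member other than $x$, while $T'$ contains $y$ and no element of the class of $x$. Since $T$ is independent, this has probability at least $p_r/8$. The pair survives with probability at most $k^{-B/8}\le k^{-D-2}$, and there are at most $10nk$ pairs.
\end{proof}

The lemma also shows that Theorem~\ref{thm:LB} is tight for its own hard distribution, with no loss of rounds, when $k\log^2k\le n\le k^{O(1)}$. There we take $R$ to be the anchors and $\kappa=k/2$. The two extra rounds below serve to find representatives and to deal with very small classes.

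\subsection{Proof of Theorem~\ref{thm:UB}}

By hypothesis $(n/k)^\gamma\ge\log^2n$. So \eqref{eq:sub} is $O(nk^\theta)$ for $N=O(\sqrt{nk})$. If $n\ge k^{6/\gamma}$, this remains true for $N=O(k\sqrt{nk})$, because then $k^2(k/n)^\gamma\le n^{-\gamma/2}$.

\paragraph{Round 1: representatives and their class sizes.} Sample each element with probability $\rho=\sqrt{k/n}$ and run Algorithm~\ref{alg:NA} on the sample. Let $R$ contain one element of each class found, and let $h_y$ be the number of sampled elements in the class of $y\in R$. Let $M$ be the union of the classes that miss the sample. Then $\E|M|\le\sum_C|C|e^{-\rho|C|}\le k/\rho=\sqrt{nk}$. Also $\rho n/k\ge\log^2n$. By the Markov and Chernoff bounds, the following all hold with probability at least $0.97$, and we condition on them:
\begin{itemize}
\item the sample has size at most $2\rho n$ and is partitioned correctly;
\item every class $C$ larger than $n/k$ has at least $\rho|C|/2$ sampled elements;
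\item $|M|\le100\sqrt{nk}$.
\end{itemize}
The class of $y\in R$ then has size at most $u_y=\min\{n,\ n/k+2h_y/\rho\}$, and $\sum_yu_y\le5n$. For each power of two $\kappa$ with $1\le\kappa\le k$, let
\[
R_\kappa=\{y\in R:\ n/(2\kappa)<u_y\le n/\kappa\}.
\]
These sets partition $R$, and $|R_\kappa|\le10\kappa$.

\paragraph{Rounds $2$ to $r+1$: classification.} Apply Lemma~\ref{lem:lists}, with $D=6/\gamma+1$, to all $R_\kappa$ with $\kappa\ge k^\theta$ in parallel. The costs form a geometric series with sum $O(nk^\theta\log^{(r)}k)$. The other $O(k^\theta)$ representatives are compared with every element by pair queries, and we keep the same-class pairs. If $k$ is below a suitable constant, we treat all representatives in this way. We now hold candidate pairs that include every same-class pair of $U\times R$. The expected number of false ones is $O(nk^{-D}\log k)$.

We also need a small set $W$ containing $M$.
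\begin{itemize}
\item If $n<k^{6/\gamma}$, then with probability $0.99$ there are no false pairs. Let $W$ be the set of elements in no candidate pair. In that event $W=M$, and in any case $W\subseteq M$.
\item If $n\ge k^{6/\gamma}$, then in round $2$ we also cut $U$ into $\lceil n/k\rceil$ blocks $X$ of size at most $k$ and query each $X\cup R$. This costs $O(nk^{\alpha-1})=O(nk^\theta)$. The answer exceeds $|R|$ exactly when $X$ meets $M$. Let $W$ be the union of these blocks, so that $M\subseteq W$ and $|W|\le k|M|$.
\end{itemize}

\paragraph{Round $r+2$: completion.} Query every candidate pair, at expected cost $O(n)$. This determines all classes that meet $R$. At the same time run Algorithm~\ref{alg:NA} on $W$, which determines the classes in $M$ with probability $0.99$. By the opening paragraph this costs $O(nk^\theta)$ in both cases, as did round $1$. The overall success probability exceeds $0.9$. \qed

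\section{Two Rounds at Superlinear Prices}\label{sec:two}

We now prove Theorem~\ref{thm:two}. Since $1+1/(\beta^2-1)=\alpha^2/(2\alpha-1)$, the claimed cost is $k^{1+\theta}(n/k)^{\alpha^2/(2\alpha-1)}$ up to logarithmic factors.

\paragraph{Upper bound.} Following \cite{BMS25}, cut $U$ into $\lceil n/b\rceil$ blocks of size at most $b=\lceil k(n/k)^{(\alpha-1)/(2\alpha-1)}\rceil$. Learn each block by taking the majority of $O(\log n)$ parallel runs of Algorithm~\ref{alg:NA}. In the second round, run that algorithm on one representative from each class of each block. There are $O(nk/b)$ representatives. By \eqref{eq:sub} the cost is $\Ot(k^{1-\theta}(nb^{\alpha-1}+(nk/b)^\alpha))$, and both terms have the claimed order.

\subsection{Proof Overview}

We hide some tiny classes inside a set $A_0$. If the first round does not locate them within $A_0$, the second round must pay the one-round cost for all of $A_0$. The difficulty is that the first round returns enough bits to name every element of the tiny classes, so one entropy bound cannot show that they stay hidden.

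We therefore reach the tiny classes through a chain of random halvings of $A_0$, with new classes at each step. At each step the first round says very little, per element, about which half was kept. The following inequality turns this into a coupling, and the errors of the couplings can be added.

\begin{theorem}[Marton \cite{Mar96}]\label{thm:marton}
Let $\mu$ be a product distribution on $\Sigma^m$, with $\Sigma$ finite, and let $\nu$ be any distribution on $\Sigma^m$. Some coupling of $\mu$ and $\nu$ has expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(\nu\|\mu)}$.
\end{theorem}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:two}}

\paragraph{The distribution.} Let $q=\lfloor k/(2\log_2n)\rfloor=\Omega(\log^2n)$. Let $2^{J+2}$ be the largest power of two not exceeding $(n/q)^{\alpha/(2\alpha-1)}$. For large $n$ we have $J\ge0$. Put $a_j=2^{J+2-j}q$, so that $a_0\le n$ and $a_J=4q$.

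Sample $A_0\subseteq U$ at rate $a_0/n$. For $j<J$ let $A_{j+1}$ be a uniform subset of $A_j$, and let $A_{J+1}=\emptyset$. Thus $\E|A_j|=a_j$ for $j\le J$. Make $U\setminus A_0$ one class, and partition each $A_j\setminus A_{j+1}$ separately by uniform labels from $[q]$. There are at most $(J+1)q+1\le k$ classes.

Fix a deterministic two-round algorithm of cost at most $V$ that succeeds with probability $2/3$ on this distribution. Let $Y_1,Y_2$ be its answers in the two rounds. Let $G_j$ consist of $A_0,\dots,A_j$ and all labels outside $A_j$.

With probability $1-o(1)$ we have $|A_J|\ge2q$, and then no partition has probability above $q^{-q}$ given $G_J$. Lemma~\ref{lem:entropy}(2), averaged over $G_J$, gives
\begin{equation}\label{eq:need}
H(Y_1,Y_2\mid G_J)\ge(2/3-o(1))\,q\log q-\log2\ge q.
\end{equation}

\paragraph{The first round.} Given $G_j$, the answer to a first-round query $S$ is determined by $\dup(S\cap A_j)$. This has mean at most $\frac{|S|^2}{2}\sum_{i\ge j}\frac{a_i^2}{n^2q}\le\frac{|S|^2a_j^2}{n^2q}$. So Lemma~\ref{lem:entropy}(1) with $\xi=\theta$ gives
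\begin{equation}\label{eq:first}
H(Y_1\mid G_j)\le\eps_ja_j,\qquad\text{where}\quad\eps_j=\frac{Va_j^{\alpha-1}}{\theta(1-\theta)\,n^\alpha q^\theta}=\eps_02^{-j(\alpha-1)}.
\end{equation}

Let $Z\in([q]\cup\{*\})^U$ give the labels on $A_J$, with $*$ elsewhere. For $0\le j\le J$, define $Z_j$ using fresh randomness: keep each element of $A_j$ with probability $2^{j-J}$, label the kept elements uniformly, and put $*$ elsewhere. Each $Z_j$ has the same unconditional law as $Z$.

\begin{claim}\label{clm:couple}
There is a random vector $Z'$, defined jointly with the instance, such that $(A_0,Y_1,Z')$ has the law of $(A_0,Y_1,Z_0)$ and the expected Hamming distance between $Z$ and $Z'$ is $O(q\sqrt{\eps_0})$.
\end{claim}

\begin{proof}
Let $j<J$. Given $G_j$, the set $A_{j+1}$ is a uniform subset of $A_j$. Its law given $(G_j,Y_1)$ has expected divergence $I(A_{j+1};Y_1\mid G_j)\le\eps_ja_j$ from the uniform law. Apply Theorem~\ref{thm:marton} for each value of $(G_j,Y_1)$, and then Cauchy--Schwarz. This couples $A_{j+1}$ with a set $A'$ that is a uniform subset of $A_j$ even given $(G_j,Y_1)$, in such a way that
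\[
\E|A_{j+1}\triangle A'|\le\sqrt{\E|A_j|\cdot\eps_ja_j}=a_j\sqrt{\eps_j}.
\]
Subsample both sets at rate $2^{j+1-J}$ and label them, using the same coins for both. Conditionally on $(A_0,Y_1)$ this is a coupling of $Z_{j+1}$ and $Z_j$. Its overall expected distance is at most $2^{j+1-J}a_j\sqrt{\eps_j}=8q\sqrt{\eps_j}$.

In the same way, Theorem~\ref{thm:marton} applied to the labels on $A_J$ couples $Z$ with $Z_J$ at expected distance at most $4q\sqrt{\eps_J}$. Compose these couplings conditionally on $(A_0,Y_1)$. The total distance is at most the sum of the distances, and $\sum_j\sqrt{\eps_j}=O(\sqrt{\eps_0})$ because $\alpha>1$.
\end{proof}

\paragraph{The second round.} The second-round queries are determined by $Y_1$. Let $d$ be the vector that lists, for each such query $S$, the number
\[
\dup(S\cap A_J)=\sum_{i\in[q]}\max\{0,\ |S\cap Z^{-1}(i)|-1\}.
\]
Let $d'$ be defined by the right-hand side with $Z'$ in place of $Z$. Given $(G_J,Y_1)$, the vector $d$ determines $Y_2$. Given $(A_0,Y_1)$, the entry of $d'$ for $S$ has mean at most $|S|^24^{-J}/q$. Hence
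\begin{equation}\label{eq:second}
H(d'\mid A_0,Y_1)=O\big(V(2^J\sqrt q)^{-\alpha}\big).
\end{equation}

Let $\Delta$ list the sets $Z^{-1}(i)$ and $(Z')^{-1}(i)$ for every $i\in[q]$ at which they differ. Then $Y_1$, $d'$ and $\Delta$ determine $d$. The number of such $i$ is at most twice the Hamming distance between $Z$ and $Z'$. Each of the $2q$ preimages has size distributed as $\mathrm{Bin}(n,4/n)$, so those larger than $\log n$ have expected total size $o(1)$. By Claim~\ref{clm:couple}, the sets in $\Delta$ have expected total size $O(q\sqrt{\eps_0}\log n+1)$. Writing out their elements shows that
\begin{equation}\label{eq:delta}
H(\Delta)=O(q\sqrt{\eps_0}\log^2n+\log n).
\end{equation}

\paragraph{Conclusion.} The chain rule and \eqref{eq:need}--\eqref{eq:delta} give
\begin{align*}
q&\le H(Y_1\mid G_J)+H(d'\mid A_0,Y_1)+H(\Delta)\\
&\le4q\eps_0+O\big(V(2^J\sqrt q)^{-\alpha}+q\sqrt{\eps_0}\log^2n+\log n\big).
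\end{align*}
Since $\log n=o(q)$, either $\eps_0=\Omega(\log^{-4}n)$ or $V=\Omega(q(2^J\sqrt q)^\alpha)$. That is,
\[
V=\Omega\Big(\min\Big\{\frac{n^\alpha q^\theta a_0^{1-\alpha}}{\log^4n},\ a_0^\alpha q^{1-\theta}\Big\}\Big).
\]
Substituting $a_0=\Theta(q(n/q)^{\alpha/(2\alpha-1)})$ gives $V=\Omega(q^{1+\theta}(n/q)^{\alpha^2/(2\alpha-1)}/\log^4n)$. As $q=\Theta(k/\log n)$, Theorem~\ref{thm:two} follows. \qed

\end{document}
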